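\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\bu}{\mathbf u}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{\underline{Step #1.} #2}}

\begin{document}

\title{Nonanticipative null controllability of an ODE-heat system:\\
a regularity threshold and a sharp cost exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
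We consider a heat equation on $(0,\ell)$ with a Neumann control at one end and
a reactive coupling to a scalar ODE at the other. This system is known to be
null controllable for all bounded time-dependent potentials. First, we show that
its $L^2$ null controls cannot be chosen without knowing the future of the
potentials, even if the only unknown is an arbitrarily small smooth perturbation
of the coefficient of the ODE. Then we measure this obstruction when the heat
equation has no potential of its own. For coupling potentials whose $k$-th time
derivatives are bounded by $M_k\gtrsim(k!)^4$, we give a necessary and
sufficient condition for nonanticipative null controllability. For
$M_k=\exp(e^{k^\beta})$ it reads $\beta<1$. Finally, for coupling potentials
with $r\ge0$ bounded time derivatives and a nonzero initial state of the ODE,
the least worst-case cost of reaching accuracy $\varepsilon$ at time $T$ without
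anticipation is $\exp\big((\log\frac1\varepsilon)^{\theta+o(1)}\big)$, where
$\theta=e^{-(r+1)\pi T/\ell^2}$.
\end{abstract}

\tableofcontents

\section{Introduction and main results.}

ODE-heat systems describe a lumped device, such as a thermal mass or a stirred
tank, that can be reached only through a diffusive medium, see
\cite[Chapter 15]{Krstic}. The exchange coefficients of such a device may vary
in time. They can often be measured while the process runs, but they are rarely
known beforehand.

We study the effect of this lack of foresight on the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&y_t-y_{xx}+a(x,t)y+b(x,t)z(t)=0 &&\text{in } Q:=(0,\ell)\times(0,T),\\
&z'(t)+c(t)z(t)-\kappa y_x(0,t)=0 &&\text{in }(0,T),\\
&y(0,t)=\mu z(t),\qquad y_x(\ell,t)=u(t) &&\text{in }(0,T),\\
&y(\cdot,0)=y_0,\qquad z(0)=z_0.
\end{aligned}
\right.
\end{equation}
Here $Y=(y,z)$ is the state, $Y_0=(y_0,z_0)\in L^2(0,\ell)\times\mathbb R$, and
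$u\in L^2(0,T)$ is the control. The following assumptions are in force
throughout.
\begin{itemize}
\item The potentials $p=(a,b,c)$ are real, with $a,b\in L^\infty(Q)$ and
$c\in L^\infty(0,T)$.
\item The interaction is reactive: $\mu\kappa>0$.
\end{itemize}
Under these assumptions, Boutaayamou, Et-tahri and Maniar \cite[Theorem 1]{BEM}
proved that every $Y_0\in H^1(0,\ell)\times\mathbb R$ with $y_0(0)=\mu z_0$ can
be driven to zero in any time $T>0$. Their Carleman argument uses only the
supremum norms of the potentials. However, their control comes from a backward
adjoint system, so its value at time $t$ depends on the potentials after time
$t$. We determine how far this dependence can be removed. The appropriate notion
is that of Elliott and Kalton \cite{EK}.

\begin{definition}[\textbf{Strategy}]
Fix $Y_0$ and a set $\cP$ of potentials. A (nonanticipative) \emph{strategy} on
$\cP$ is a map $\bu:\cP\to L^2(0,T)$ such that, for every $t\in(0,T]$,
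\[
p=q\ \text{ a.e. before time } t\quad\Longrightarrow\quad
\bu[p]=\bu[q]\ \text{ a.e. in }(0,t).
\]
We write $Y_p=(y_p,z_p)$ for the solution of \eqref{sys} with potentials $p$ and
control $\bu[p]$, and we set
$\|\bu\|:=\sup_{p\in\cP}\|\bu[p]\|_{L^2(0,T)}\in[0,\infty]$.
\end{definition}

No linearity, continuity or measurability of $\bu$ is required. Any static,
dynamic or adaptive feedback law defines a strategy, provided that its closed
loop is uniquely solvable on every $(0,t)$ and produces a control in $L^2(0,T)$.
The law may use the whole past of the state and of the potentials.

To measure regularity in time, we take a sequence $(M_k)_{k\ge0}$ and its
associated function:
\begin{equation}\label{Mk}
\inf_{k\ge0}\frac{M_k}{(k!)^4}>0,\qquad
\Omega(\lambda):=\sup_{k\ge0}\log\frac{\lambda^k}{M_k}.
\end{equation}
Our first result identifies the decisive condition as
\begin{equation}\label{crit}
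\int^{\infty}\frac{\mathrm d\lambda}{\lambda\,\Omega(\lambda)}<\infty .
\end{equation}

\begin{theorem}\label{T1}
Let $T>0$ and let $(M_k)$ satisfy \eqref{Mk}.
\begin{enumerate}
\item[(i)] Suppose that \eqref{crit} fails. Fix any bounded $(a,b,c)$ and any
$Y_0\ne0$. Let $\cP$ be either $\{(a,b,c+\gamma)\}$ or $\{(a,b+\gamma,c)\}$,
where $\gamma=\gamma(t)$ ranges over the smooth functions with
$\|\gamma^{(k)}\|_\infty\le M_k$ for all $k$. Then, for every strategy on $\cP$,
there is $p\in\cP$ with $z_p(T)\neq0$.
\item[(ii)] Suppose that \eqref{crit} holds. Let $\cP$ be the set of all
$(0,b,c)$ with $\|\partial_t^kb\|_\infty\le M_k$ and $\|c^{(k)}\|_\infty\le M_k$
for all $k$. Then, for every $Y_0$, there is a strategy on $\cP$ with
$\|\bu\|\le C\|Y_0\|$ and $Y_p(T)=0$ for all $p\in\cP$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $M_k=R\exp(e^{k^\beta})$ with $R,\beta>0$, then
$\Omega(\lambda)\sim\log\lambda\,(\log\log\lambda)^{1/\beta}$, and \eqref{crit}
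holds exactly when $\beta<1$. Since $R$ is arbitrary, the theorem of \cite{BEM}
has no nonanticipative version on any $C^\infty$ neighbourhood of any bounded
potentials, however large $T$ is. Part (i) does not assume $\|\bu\|<\infty$.
Part (ii) covers, by inclusion, bounded sets of every Gevrey class.
\end{remark}

Null controllability of the heat equation goes back to Fattorini and Russell
\cite{FR}, Lebeau and Robbiano \cite{LR}, and Fursikov and Imanuvilov \cite{FI}.
Dynamic boundary conditions are treated in \cite{MMS}, and ODE-heat systems in
\cite{ZZX,BEM}. For heat equations with known, time-independent coefficients,
the state can also be brought to zero by feedback, see Coron and Nguyen
\cite{CN} and Xiang \cite{Xiang}.

On the negative side, Karafyllis and Krstic \cite{KK} showed that linear
boundary feedback cannot make the gain from a distributed disturbance
arbitrarily small. The closest result to Theorem \ref{T1}(i) that we know is due
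to Huang and Liu \cite{HL}. They construct a stochastic heat equation, with a
multiplicative noise distributed in space, that is not null controllable by one
adapted localized drift control. Their proof tests the state against products of
Brownian increments, and the iterated differences of Section \ref{sec:diff} are
a deterministic counterpart of that device. In our setting the unknown is a
smooth scalar function which multiplies a single real variable. We know of no
earlier regularity threshold or sharp cost estimate for this problem.

When exact control is impossible, one asks for the cost of approximate control:
\[
\mathcal C_{\cP}(\varepsilon):=\inf\big\{\|\bu\|:\ \bu\text{ is a strategy on }\cP,\
\|y_p(\cdot,T)\|_{L^2}+|z_p(T)|\le\varepsilon\text{ for all }p\in\cP\big\}.
\]
For an integer $r\ge0$ and $R>0$, let $\cP^r$ be the set of all $(0,b,c)$ with
$\|\partial_t^kb\|_\infty\le R$ and $\|c^{(k)}\|_\infty\le R$ for $0\le k\le r$.
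Let $\cP^r_c$ be its subset where $b=0$, and $\cP^r_b$ its subset where $c=0$.
The case $r=0$ is the regularity assumed in \cite{BEM}.

\begin{theorem}\label{T2}
Let $T,R>0$, let $r\ge0$ be an integer, and let $z_0\ne0$. Put $\nu=r+1$ if
$\cP=\cP^r$ or $\cP=\cP^r_c$, and $\nu=r+\frac32$ if $\cP=\cP^r_b$. Then
$\mathcal C_\cP(\varepsilon)$ is finite for every $\varepsilon>0$, and
\begin{equation}\label{law}
\lim_{\varepsilon\to0}\frac{\log\log\mathcal C_{\cP}(\varepsilon)}{\log\log(1/\varepsilon)}
=\exp\Big(-\frac{\nu\pi T}{\ell^2}\Big).
\end{equation}
\end{theorem}

The cost is therefore unbounded, but smaller than any power of $1/\varepsilon$.
The exponent does not depend on $R$, $\mu$ or $\kappa$, and it distinguishes the
internal coupling $b$ from the coefficient $c$ of the ODE.

Here is the heuristic behind the proofs. A control which is $e^A$ times larger
than $z$, and which keeps $z$ of the same order, acts on the ODE after a delay
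\begin{equation}\label{delta}
\delta_A:=\frac{\ell^2}{\pi A}.
\end{equation}
During this delay, the unpredictable part of the potentials regenerates a
fraction $A^{-\nu}$ of $z$. As $z$ decreases, $A$ grows and the delay shortens.
This leads to $A'=\nu\pi\ell^{-2}A\log A$, whose solutions just fail to blow up
and give \eqref{law}. In Theorem \ref{T1}, $\log A$ is replaced by $\Omega(A)$,
and \eqref{crit} is the condition for blow-up.

Several of our tools are classical. Poisson integrals are a standard source of
limitations in feedback design \cite{FL}. For output tracking of the heat
equation, see \cite{BZ} and, by Hardy space methods, \cite{DL}. Multiplying the
free output by a Gevrey step is the flatness method of \cite{MRR}. The strategy
in Theorem \ref{T2} feeds back the observed defect, as in the Youla
parametrization \cite{YJB}, and the one in Theorem \ref{T1} is a time iteration
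in the manner of \cite{LR}.

\textbf{Structure of this paper.} Section \ref{sec2} contains the functional
setting and a relation for iterated differences. In Section \ref{sec3} we
justify the delay \eqref{delta} from both sides and prove Theorems \ref{T2} and
\ref{T1}. Section \ref{sec4} lists some open questions. Three technical lemmas
are proved in Appendix \ref{appA}, and the difference relation in Appendix
\ref{appB}.

\section{Semigroup estimates and iterated differences}\label{sec2}

\subsection{General setting}

Replacing $(z,b,\kappa)$ by $(\mu z,b/\mu,\mu\kappa)$, we assume that $\mu=1$
and $\kappa>0$. This changes norms and bounds by constant factors, which affects
neither \eqref{crit} nor \eqref{law}. As in \cite{BEM}, let
\[
\cH=L^2(0,\ell)\times\mathbb R,\qquad
\|(y,z)\|^2=\|y\|_{L^2}^2+\kappa^{-1}z^2,\qquad
\cH^1=\{(y,y(0)):y\in H^1(0,\ell)\}.
\]
We put $\Pi(y,z)=z$, $|(y,z)|_\infty=\max(\|y\|_\infty,|z|)$ and
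$B(t)=(b(\cdot,t),c(t))$. We also put
\[
E_c=(0,1),\qquad E_b=(1,0),\qquad \nu_{E_c}=1,\qquad\nu_{E_b}=\tfrac32 .
\]

\begin{notation}
A hat denotes the Laplace transform in time, and $*$ denotes convolution on
$(0,\infty)$. Constants $C$, and the meaning of ``large'', may depend on
$\ell,\kappa,T$, on a bound for the supremum norms of the potentials, and on the
fixed parameters $\eta,n,r,R,(M_k)$. They do not depend on $A$, $m$, $\lambda$,
$k$ or $\varepsilon$.
\end{notation}

A solution with an additional source $F\in L^2_t(\cH)$ is a function
$Y\in C_t(\cH)\cap L^2_t(\cH^1)$ such that
\begin{equation}\label{weak}
\frac{\mathrm d}{\mathrm dt}\langle Y,\Psi\rangle+\int_0^\ell(y_x\varphi_x+ay\varphi)\dd x
+z\langle B,\Psi\rangle=u\,\varphi(\ell)+\langle F,\Psi\rangle
\qquad\forall\,\Psi=(\varphi,\varphi(0))\in\cH^1.
\end{equation}
Unless a source is mentioned, $F=0$. By Lions' theorem \cite[Chapter 3]{LM},
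the Cauchy problem has a unique solution. On subintervals of $[0,T+1]$ starting
at $t_0$, it satisfies
\begin{equation}\label{energy}
\sup_t\|Y(t)\|\le C\big(\|Y(t_0)\|+\|u\|_{L^2}+\|F\|_{L^2(\cH)}\big).
\end{equation}

Let $-\cA$ be the nonnegative self-adjoint operator on $\cH$ associated with the
form $\int y_x\varphi_x$ on $\cH^1$, see \cite[Section 2]{BEM}. Let
$U_p(t,\tau)$ be the evolution operator of \eqref{weak} with $u=F=0$. The
potentials are a bounded perturbation of $\cA$, so
\begin{equation}\label{pert}
\|U_p(t,\tau)-e^{(t-\tau)\cA}\|\le C(t-\tau).
\end{equation}
By the spectral theorem, for $X\in\cH$,
\begin{equation}\label{gX}
g_X(t):=\Pi e^{t\cA}X=\int_{[0,\infty)}e^{-\varrho t}\dd\mathfrak m_X(\varrho),
\qquad|\mathfrak m_X|\le C\|X\|,
\end{equation}
where $|\mathfrak m|$ denotes the total variation of a measure. Let $\cZ u$ be
the $z$-component of the solution with $p=0$, $Y_0=0$ and control $u$. When
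$a=0$, Duhamel's formula gives
\begin{equation}\label{duh}
z(t)=g_{Y(t_0)}(t-t_0)+\cZ(u\mathbf 1_{(t_0,\infty)})(t)
+\int_{t_0}^tg_{F(\tau)-z(\tau)B(\tau)}(t-\tau)\dd\tau .
\end{equation}
Finally, we use the subadditive weight $\omega(\xi):=\ell\sqrt{|\xi|/2}$. It
satisfies
\begin{equation}\label{om}
\omega(\xi)\le\ell\re\sqrt{\sigma+i\xi}\le\omega(\xi)+\ell\sqrt\sigma
\qquad(\sigma\ge0,\ \xi\in\mathbb R).
\end{equation}

The next three lemmas are proved in Appendix \ref{appA}.

\begin{lemma}\label{L1}
\begin{enumerate}
\item[(a)] $|g_{(f,0)}(t)|\le C\sqrt t\,\|f\|_\infty$ for $0\le t\le1$.
\item[(b)] If $E\in\{E_b,E_c\}$ and $t-\tau>0$ is small, then
$\Pi U_p(t,\tau)E\ge C^{-1}(t-\tau)^{\nu_E-1}$.
\item[(c)] If $e^{-\sigma t}u\in L^2(0,\infty)$ with $\sigma\ge0$, then
$\widehat{\cZ u}=\hat u/D$ for $\re s>\sigma$. Here $D$ is entire, real on the
real axis, and
$C^{-1}|se^{\ell\sqrt s}|\le|D(s)|\le C|se^{\ell\sqrt s}|$ for $\re s\ge1$.
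\end{enumerate}
\end{lemma}

\begin{lemma}\label{L2}
Let $Y$ be a solution with bounded potentials.
\begin{enumerate}
\item[(a)] If $Y(t_0)=0$, then
$|z(t)|\le Ce^{-\ell^2/(4(t-t_0))}\|u\|_{L^2(t_0,t)}$ for $t>t_0$.
\item[(b)] If $z=0$ on $(t_0,t_1)$, then $Y=0$ on $[t_0,t_1]$ and $u=0$ on
$(t_0,t_1)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L3}
Let $a=0$ and let $A$ be large. Suppose that $\|Y_0\|+\|u\|_{L^2}\le2e^A$ and
that $|z|\le2$ on $[t^*-A^{-2},t^*+A^{-2}]\subset[0,T+1]$. Then
$|z(t)-z(t^*)|\le\frac14$ for $|t-t^*|\le A^{-6}$.
\end{lemma}

\subsection{Iterated differences of a strategy}\label{sec:diff}

Fix $E\in\{E_b,E_c\}$. For a function $\gamma(t)$, we write $p+\gamma$ for the
potentials obtained by replacing $B$ with $B+\gamma E$. Fix also a nonnegative
$\chi\in C_c^\infty((0,\frac12))$ with $\int\chi=1$ and
$|\chi^{(k)}|\le C^{k+1}(k!)^2$ for all $k$. For $I=[t_0,t_0+h]$, put
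$\chi_I(t)=\chi((t-t_0)/h)$.

Let $I_1,\dots,I_J$ be nonoverlapping compact intervals in increasing order,
with left ends $t_j$. Let $\gamma_j$ be bounded and supported in $I_j$. For
$\sigma\subset\{1,\dots,J\}$, put $p_\sigma=p+\sum_{j\in\sigma}\gamma_j$. Given a
strategy defined on all the $p_\sigma$, set
\[
\zeta_j:=2^{-j}\sum_{\sigma\subset\{1,\dots,j\}}(-1)^{|\sigma|}z_{p_\sigma},
\qquad\text{so that }\zeta_0=z_p.
\]
Then, for $1\le j\le J$ and $t\ge t_j$,
\begin{equation}\label{dr}
\zeta_j(t)=\frac12\int_{t_j}^t\big(\Pi U_{p+\gamma_j}(t,\tau)E\big)\,
\gamma_j(\tau)\,\zeta_{j-1}(\tau)\dd\tau+e_j(t).
\end{equation}
Here $e_j$ is the $z$-component of a solution with potentials $p+\gamma_j$, with
\emph{zero state at time $t_j$}, and with a control of norm at most $\|\bu\|$.
Thus the term $e_j$ involves only the control applied after time $t_j$. This
relation is proved in Appendix \ref{appB}.

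\section{Delay estimates and proof of main results}\label{sec3}

Throughout this section, $\eta\in(0,\frac14)$ is fixed.

\subsection{Delay estimates}

For large $A$, put $\xi_A=2A^2/\ell^2$, so that $\omega(\xi_A)=A$, and define
\[
\Phi_A(s):=\exp\Big(-\frac{2s}\pi\int_{\xi_A}^\infty
\frac{\omega(\xi)-A}{s^2+\xi^2}\dd\xi\Big).
\]
This function is holomorphic outside $\{i\xi:|\xi|\ge\xi_A\}$ and real on the
real axis, and $\Phi_A(0)=1$. In the half-plane $\re s>0$, the function
$-\log|\Phi_A|$ is the Poisson integral of $(\omega-A)_+$.

Now $(\omega-A)_+$ is even and nondecreasing in $|\xi|$. Hence, on each vertical
line, its Poisson integral is smallest on the real axis. Moreover, the Poisson
integral of $\omega$ is $\ell\re\sqrt s$. With \eqref{om}, this gives
\begin{equation}\label{Phi1}
|\Phi_A(\sigma+i\xi)|\le\min\big(\Phi_A(\sigma),\,e^{A-\omega(\xi)}\big)\le1
\qquad(\sigma>0).
\end{equation}
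Next,
\[
\frac2\pi\int_{\xi_A}^\infty\frac{\omega(\xi)-A}{\xi^2}\dd\xi
=\frac{2A}{\pi\xi_A}=\delta_A .
\]
For $|s|\le A^{3/2}$ it follows that
$\log\Phi_A(s)=-\delta_As\,(1+O(|s|^2A^{-4}))=-\delta_As+O(A^{-1/2})$. Therefore
\begin{equation}\label{Phi2}
|e^{\delta_As}\Phi_A(s)|\le2\qquad(|s|\le A^{3/2}).
\end{equation}

The first estimate shows that the delay is at least $\delta_A$. Compared with
Lemma \ref{L2}(a), an a priori bound on $z$ improves the constant $4$ to $\pi$.

\begin{proposition}\label{Plow}
Fix $n\in\mathbb N$ and $C_0\ge1$. Let $Y$ be a solution on $[t_0,t_0+\eta]$
with $a=0$, $Y(t_0)=0$, $\|u\|_{L^2}\le e^A$ and $|z|\le C_0$. If $A$ is large
(depending also on $C_0$), then
\[
|z(t)|\le A^{-n}\qquad\text{for }t_0\le t\le t_0+(1-\eta)\delta_A .
\]
\end{proposition}

\begin{proof}
We take $t_0=0$ and extend $u$ by zero. By \eqref{duh}, $|\cZ u|\le C$ on
$[0,\eta]$. Choose $\psi\in C_c^\infty((-\eta,\eta))$ of Gevrey order $\frac32$
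and equal to $1$ near $0$. Its Fourier transform is integrable against
$e^{\omega}$. Put $f=\psi e^{-t}\cZ u$ for $t\ge0$, and $f=0$ for $t<0$.

The function $\hat f$ is entire and $|\hat f|\le C$ for $\re s\ge0$. By Lemma
\ref{L1}(c), $|\widehat{\cZ u}(1+i\xi)|\le Ce^{A-\omega(\xi)}$. Since $\omega$ is
subadditive, this bound is preserved by convolution with the Fourier transform
of $\psi$. Hence
\[
|\hat f(i\xi)|\le Ce^{-(\omega(\xi)-A)_+}.
\]
The logarithm of the modulus of a bounded holomorphic function is at most the
Poisson integral of its boundary values \cite[Chapter II]{Garnett}. Thus
$|\hat f|\le C|\Phi_A|$ for $\re s>0$.

We invert the Laplace transform on the line $\re s=\sigma:=A^{3/2}$, and split
the integral where $\omega(\xi)=2A$. For $0\le t\le(1-\eta)\delta_A$, the
estimates \eqref{Phi1} and \eqref{Phi2} give
\[
|f(t)|\le Ce^{\sigma t}A^2\big(e^{-\delta_A\sigma}+e^{-A}\big)
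\le CA^2e^{-\eta\ell^2\sqrt A/\pi}.
\]
The same bound holds for $\cZ u$, and then for $z$ by \eqref{duh} and Gronwall's
lemma.
\end{proof}

The second estimate shows that the delay $\delta_A$ can be achieved.

\begin{proposition}\label{Pup}
Let $K=4e\pi/\eta$. For large $A$ there is a continuous function
$S_A:[0,\infty)\to\mathbb R$ such that, for every fixed $n\ge1$,
\begin{equation}\label{S1}
|S_A|\le C,\qquad |S_A(t)|\le CA^{-n}\ \text{ for }t\ge(1+\eta)\delta_A,\qquad
S_A(t)=0\ \text{ for }t\ge K\delta_A,
\end{equation}
and the Laplace transform $\Sigma$ of $1-S_A$ satisfies
\begin{equation}\label{S2}
|\Sigma(s)|\le e^{(1+2\eta)A}\,|s^{-2}e^{-\ell\sqrt s}|\qquad(\re s\ge2).
\end{equation}
\end{proposition}

\begin{proof}
Write $\delta=\delta_A$.

\step{1}{A delayed step.}
By the Paley--Wiener theorem, $\Phi_A(s)\hat\chi(\eta\delta s)$ is the Laplace
transform of a real function $w\in L^2(0,\infty)$. Put $W(t)=\int_0^tw$. Since
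$|\hat\chi(\eta\delta s)|\le CA/|s|$, the bound \eqref{Phi1} gives
\begin{equation}\label{W}
|\hat W(s)|\le CA|s|^{-2}e^{A-\omega(\xi)}\qquad(s=\sigma+i\xi,\ \sigma\ge1).
\end{equation}
Expand $e^{\delta s}\Phi_A(s)=\sum_jq_js^j$ at the origin. Then $q_0=1$, and
$|q_j|\le2A^{-3j/2}$ by \eqref{Phi2}. For almost every real $\xi$,
\[
\Big|e^{i\delta\xi}\Phi_A(i\xi)-\sum_{j<2n}q_j(i\xi)^j\Big|
\le C\big(|\xi|A^{-3/2}\big)^{2n}.
\]
Indeed, this follows from the series if $|\xi|\le A^{3/2}/2$, and from
$|\Phi_A|\le1$ otherwise. The integral of the right-hand side against
$|\hat\chi(i\eta\delta\xi)|$ is $O(A^{1-n})$.

Let $\Theta(t)=\int_{-\infty}^t\chi$. Fourier inversion and one integration in
time give
\[
W(t)=\sum_{j<2n}q_j(\eta\delta)^{-j}\,
\Theta^{(j)}\Big(\frac{t-\delta}{\eta\delta}\Big)+O(A^{-n})
\qquad(0\le t\le K\delta).
\]
The sum is bounded uniformly in $A$, and it equals $1$ for $t\ge(1+\eta)\delta$.

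\step{2}{A cut-off.}
We use the infinite convolution of \cite[Section 1.3]{Hor}. Let $V$ be the
distribution function of a sum of independent variables, uniformly distributed
on $[0,4e\ell^2/j^2]$ for $j>\lceil\eta A\rceil$. Then $V$ is continuous and
$0\le V\le1$. Moreover, $V(t)=1$ for $t\ge4e\ell^2/(\eta A)=K\delta$.

For $\re s>0$, the $j$-th factor of $s\hat V(s)$ has modulus at most
$\min\big(1,j^2/(2e\ell^2|s|)\big)$. This is at most $1/e$ when
$j\le2\omega(\xi)$. Hence
\begin{equation}\label{V}
|\hat V(\sigma+i\xi)|\le e^{\eta A+2-2\omega(\xi)}\qquad(\sigma\ge1).
\end{equation}

\step{3}{Conclusion.}
Set $S_A=(1-W)(1-V)$. Then \eqref{S1} holds, and $1-S_A=W+V-WV$. The transform
of $WV$ on $\re s=2$ is $(2\pi)^{-1}$ times the convolution of the transforms of
$W$ and $V$ on $\re s=1$. The weight $(1+|\xi|)^2e^{\omega(\xi)}$ is
submultiplicative. So \eqref{W}, \eqref{V} and \eqref{om} yield
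\[
|s^2e^{\ell\sqrt s}\Sigma(s)|\le CAe^{(1+\eta)A}\qquad(\re s=2).
\]
Since $\Sigma$ is bounded for $\re s\ge2$, the left-hand side has growth of order
at most $\frac12$ there. The Phragm\'en--Lindel\"of principle gives \eqref{S2}.
\end{proof}

We now turn $S_A$ into a control, using a polynomial prediction $P$ of $B$. Let
$k\ge0$ and $P(t)=\sum_{j<k}t^jP_j$ with $P_j\in\cH$, so that $P=0$ if $k=0$.
For $X\in\cH$, define the Picard iterates
\begin{equation}\label{picard}
h_0=g_X,\qquad h_{i+1}=g_X-\sum_{j<k}g_{P_j}*(t^jh_i).
\end{equation}

\begin{corollary}\label{Cor}
For large $A$ there is a control $u^\sharp$ supported in $[0,K\delta_A]$, linear
in $X$ and continuous in $(P_j)$, with the following properties. The solution
$Y^\sharp$ with $p=0$, initial state $X$, source $-S_Ah_kP$ and control
$u^\sharp$ satisfies $\Pi Y^\sharp=S_Ah_{k+1}$, and it vanishes for
$t\ge K\delta_A$. Moreover,
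\begin{equation}\label{cost}
\|u^\sharp\|_{L^2}+\sup_t\|Y^\sharp(t)\|
\le(k^2+k)!\,\Big(C+C\sum_{j<k}\|P_j\|\Big)^{k+2}e^{(1+2\eta)A}\|X\|.
\end{equation}
\end{corollary}

\begin{proof}
We say that $h$ has degree $d$ and size $N$ if
\[
h(t)=\sum_{j\le d}t^j\int_{[0,\infty)}e^{-\varrho t}\dd\mathfrak m_j(\varrho),
\qquad\sum_j|\mathfrak m_j|\le N.
\]
In that case $g_X*h$ has degree $d+1$ and size $C\|X\|N$, by \eqref{gX} and the
identity
\[
(t^je^{-\varrho t})*e^{-\varrho't}
=t^{j+1}\int_0^1v^je^{-(v\varrho+(1-v)\varrho')t}\dd v.
\]
By induction, $h_i$ has degree $ik$ and size
$(C+C\sum\|P_j\|)^{i+1}\|X\|$.

For $h$ as above, the transform of $(1-S_A)h$ is
$\sum_j(-1)^j\int\Sigma^{(j)}(s+\varrho)\dd\mathfrak m_j(\varrho)$. The function
$|s^{-2}e^{-\ell\sqrt s}|$ decreases when $s$ moves to the right. Thus \eqref{S2}
and Cauchy's inequalities on unit discs give
\begin{equation}\label{prod}
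\big|\widehat{(1-S_A)h}(s)\big|\le C\,d!\,N\,e^{(1+2\eta)A}|s^{-2}e^{-\ell\sqrt s}|
\qquad(\re s\ge3).
\end{equation}
Put
\[
H=-(1-S_A)h_{k+1}-\sum_{j<k}g_{P_j}*\big((1-S_A)t^jh_k\big).
\]
We have $|\hat g_{P_j}|\le C\|P_j\|$ for $\re s\ge3$. By \eqref{prod} and Lemma
\ref{L1}(c), $|sD(s)\hat H(s)|$ is therefore bounded there by a quantity of the
same form as the right-hand side of \eqref{cost}. The Paley--Wiener theorem
provides a real $u^\sharp$ with Laplace transform $D\hat H$, and
$\|e^{-3t}u^\sharp\|_{L^2}$ obeys such a bound too. The same estimates show that
$u^\sharp$ is a finite sum of bounded multilinear expressions in $X$ and the
$P_j$, each of them linear in $X$.

Now $\cZ u^\sharp=H$, so \eqref{duh} and \eqref{picard} give
\[
\Pi Y^\sharp=g_X-\sum_{j<k}g_{P_j}*(S_At^jh_k)+H=S_Ah_{k+1}.
\]
Both this function and the source vanish for $t\ge K\delta_A$. By Lemma
\ref{L2}(b), so do $Y^\sharp$ and $u^\sharp$. Finally, \eqref{cost} follows from
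\eqref{energy}.
\end{proof}

For any potentials $(0,b,c)$, the same trajectory $Y^\sharp$ solves \eqref{weak}
with these potentials, the control $u^\sharp$ and the source
\[
\cR:=S_A\,(h_{k+1}B-h_kP),
\]
which we call the \emph{defect}. Suppose that $|P|_\infty\le C$ on
$[0,K\delta_A]$. On this interval, \eqref{picard} gives by induction
$|h_{i+1}-h_i|\le\frac{(Ct)^{i+1}}{(i+1)!}\sup|g_X|$. Consequently, with a
constant independent of $k$,
\begin{equation}\label{defect}
|\cR(t)|_\infty\le C|S_A(t)|\,\big(|B(t)-P(t)|_\infty+t^{k+1}\big)
\sup_{[0,K\delta_A]}|g_X| .
\end{equation}

\subsection{Proof of Theorem \ref{T2}}

In this subsection, constants may also depend on $Y_0$. Both bounds use the
convex weight
\[
\alpha(t)=m^{e^{\Lambda t}},\qquad\text{which satisfies}\quad
\alpha(0)=m,\quad\alpha'=\Lambda\alpha\log\alpha .
\]
The parameter $m$ is large, and $\Lambda$ is chosen separately in each part.

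\begin{proof}[Proof of the lower bound]
Since $\cP_c^r\subset\cP^r$, it suffices to treat $\cP_c^r$ with $E=E_c$, and
$\cP_b^r$ with $E=E_b$. In both cases $\nu=r+\nu_E$. Put
\[
\Lambda=\frac{(\nu+\eta)\pi}{(1-2\eta)\ell^2},\qquad T'=T+2\eta .
\]
Let $\bu$ be a strategy that achieves accuracy $\varepsilon$, with
$\|\bu\|\le e^{m/2}$. We will show that, if $m$ exceeds a threshold independent
of $\bu$ and $\varepsilon$, then
\begin{equation}\label{goal}
1\le C\varepsilon\,e^{\alpha(T')}.
\end{equation}

\step{1}{A family of potentials and a weighted maximum.}
For a dyadic interval $I\subset[0,T']$ of length $2^{-i}$, $i\ge1$, put
$\gamma_I=\varepsilon_0\,i^{-2}2^{-ir}\chi_I$. Let $\mathcal F$ be the set of
potentials with $a=0$ and $B=\gamma E$, where $\gamma$ is a finite sum of
distinct functions $\gamma_I$. For a small fixed $\varepsilon_0>0$, their
restrictions to $(0,T)$ belong to $\cP$.

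We extend the controls by zero on $(T,T')$. This gives a strategy on
$\mathcal F$ with horizon $T'$, and $|z_p|\le C\varepsilon$ on $[T,T']$. Define
\[
N=\sup\big\{e^{\alpha(t)}|z_p(t)|:\ p\in\mathcal F,\ 0\le t\le T'\big\}.
\]
This is finite by \eqref{energy}, and $N\ge|z_0|e^m\ge e^{m/2}$. Choose $p^*$ and
$t^*$ with $e^{\alpha(t^*)}|z_{p^*}(t^*)|\ge N/2$. If $t^*>T$, then \eqref{goal}
follows. We therefore assume $t^*\le T$ and derive a contradiction.

Set $A=\alpha(t^*)\ge m$, $\delta=\delta_A$ and $\rho=Ne^{-A}$. Then $\|\bu\|$
and $\|Y_0\|$ are at most $\rho e^A$. Also, $|z_p|\le\rho$ on $[t^*,T']$ for all
$p\in\mathcal F$.

\step{2}{An interval of constant sign.}
By \eqref{pert} and Lemma \ref{L2}(a), $z_p(t)=z_0+o(1)$ as $m\to\infty$,
uniformly in $p$ and in $t\le\ell^2/(4m)$. On the other hand,
$\alpha(\ell^2/(4m))-\alpha(m^{-2})\to\infty$. By the choice of $t^*$, this
forces $t^*\ge m^{-2}\ge A^{-2}$.

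Since $\alpha(t^*-A^{-2})=A+o(1)$, we have $|z_{p^*}|\le2\rho$ on
$[t^*-A^{-2},T']$. Lemma \ref{L3}, applied to $Y_{p^*}/\rho$, gives
\begin{equation}\label{start}
|z_{p^*}|\ge\rho/4\qquad\text{on }[t^*,t^*+A^{-6}].
\end{equation}

\step{3}{Iterated differences.}
Fix an integer $J\ge12\nu/\eta$ and put $s_j=t^*+(j-1)(1-2\eta)\delta$. Choose
dyadic intervals
\[
I_1\subset[s_1,s_1+A^{-6}],\qquad
I_j\subset[s_j,s_j+\eta\delta]\quad(2\le j\le J+1),
\]
each at least a quarter as long as the interval containing it. For
$\tau\in I_j$ and $t\in I_{j+1}$, we have
\begin{equation}\label{gap}
(1-3\eta)\delta\le t-\tau\le(1-\eta)\delta .
\end{equation}
Let $\gamma_j=-\gamma_{I_j}$ if $\gamma_{I_j}$ occurs in the sum defining $p^*$,
and $\gamma_j=\gamma_{I_j}$ otherwise. All the potentials $p^*_\sigma$ of Section
\ref{sec:diff} then belong to $\mathcal F$.

In particular, $|\zeta_j|\le\rho$ on $[t^*,T']$. By \eqref{dr}, it follows that
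$|e_j|\le C\rho$ on $[t_j,t_j+\eta]\subset[t^*,T']$. Proposition \ref{Plow} and
\eqref{gap} now give $|e_j|\le\rho A^{-n}$ on $I_{j+1}$, for any fixed $n$. We
take $n>7\nu+J(\nu+1)$.

By Lemma \ref{L1}(b) and \eqref{gap}, the kernel in \eqref{dr} is at least
$C^{-1}A^{1-\nu_E}$ for $\tau\in I_j$ and $t\in I_{j+1}$. Each $\gamma_j$ has
constant sign, and
\[
\int|\gamma_1|\ge\frac{A^{-6(r+1)}}{C\log^2A},\qquad
\int|\gamma_j|\ge\frac{A^{-(r+1)}}{C\log^2A}\quad(j\ge2).
\]
A continuous function without zeros on an interval has constant sign there, so
no cancellation occurs in the integral in \eqref{dr}. Starting from
\eqref{start}, we obtain by induction, for large $A$,
\begin{equation}\label{ind}
|\zeta_j|\ge\rho A^{-7\nu-(j-1)(\nu+\eta/2)}\qquad\text{on }I_{j+1},
\quad1\le j\le J .
\end{equation}

\step{4}{Conclusion.}
By convexity,
\[
\alpha(s_{J+1})\ge A+J(1-2\eta)\delta\,\Lambda A\log A=A+J(\nu+\eta)\log A .
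\]
The definition of $N$ therefore gives $|\zeta_J|\le\rho A^{-J(\nu+\eta)}$ on
$I_{J+1}$. Since $J\eta\ge12\nu$, this contradicts \eqref{ind}. So \eqref{goal}
holds.

The inequality \eqref{goal} is valid for every large
$m>2\log\mathcal C_\cP(\varepsilon)$. Hence $\mathcal C_\cP(\varepsilon)\to\infty$
as $\varepsilon\to0$, and the lower limit in \eqref{law} is at least
$e^{-\Lambda T'}$. It remains to let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Here $Y_0$ is arbitrary. Put
\[
\Lambda=(1-3\eta)^2\frac{\nu\pi}{\ell^2},\qquad
A(\tau)=\lfloor(1-3\eta)\alpha(\tau)\rfloor .
\]

\step{1}{The strategy.}
Let $p\in\cP$ and $\tau\in[0,T]$. We apply Corollary \ref{Cor} with $A=A(\tau)$,
$k=r$, and $P$ the Taylor polynomial of degree $r-1$ of $B(\tau+\cdot)$ at $0$.
We then translate the result so that it starts at time $\tau$. Denote the
control, the trajectory and the defect by $\mathcal U_\tau X$,
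$\mathcal Y_\tau(t)X$ and $\cR_\tau(t)X$.

These objects are linear in $X$. They are measurable in $\tau$, because $A(\tau)$
is piecewise constant and the coefficients of $P$ are continuous in $\tau$. Since
$(1+2\eta)(1-3\eta)\le1-\eta$, the estimate \eqref{cost} gives
\begin{equation}\label{cost2}
\|\mathcal U_\tau X\|_{L^2}+\|\mathcal Y_\tau(t)X\|\le Ce^{(1-\eta)\alpha(\tau)}\|X\|.
\end{equation}
By \eqref{defect}, $|\cR_\tau(t)X|_\infty\le C\|X\|$. So the Volterra equation
\begin{equation}\label{volt}
f(t)+\cR_0(t)Y_0+\int_0^t\cR_\tau(t)f(\tau)\dd\tau=0
\end{equation}
has a unique solution $f\in L^\infty(0,T;\cH)$, and $|f(t)|_\infty$ is bounded.
We define
\[
\bu[p]=\mathcal U_0Y_0+\int_0^T\mathcal U_\tau f(\tau)\dd\tau,\qquad
Y(t)=\mathcal Y_0(t)Y_0+\int_0^t\mathcal Y_\tau(t)f(\tau)\dd\tau .
\]
The control $\mathcal U_\tau X$ vanishes before time $\tau$. Moreover, $f$ on
$(0,t)$ and the operators $\mathcal U_\tau$ with $\tau<t$ are determined by $p$
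before time $t$. Thus $\bu$ is a strategy.

By Duhamel's formula and Fubini's theorem, $Y$ solves \eqref{weak} with
potentials $p$, control $\bu[p]$, and a source equal to the left-hand side of
\eqref{volt}. Hence $Y=Y_p$.

\step{2}{Decay of the defect.}
Write $A=A(\tau)$. Only times with $0\le t-\tau\le K\delta_A$ contribute to
\eqref{volt}. For these, $\alpha(t)/\alpha(\tau)\to1$ uniformly as $m\to\infty$.
So, for large $m$,
\[
\alpha(t)-\alpha(\tau)\le(t-\tau)\Lambda\alpha(t)\log\alpha(t)
\le(1-2\eta)\,\nu\,\frac{t-\tau}{\delta_A}\log A .
\]
We use \eqref{S1} with $n\ge K\nu$, and distinguish whether $t-\tau$ is smaller
or larger than $(1+\eta)\delta_A$. This yields
\begin{equation}\label{wS}
e^{\alpha(t)-\alpha(\tau)}|S_A(t-\tau)|\le CA^{(1-\eta)\nu}.
\end{equation}

By Taylor's formula, the bracket in \eqref{defect} is $O(A^{-r})$. If
$\cP=\cP_b^r$, the second component of $f$ is zero, and Lemma \ref{L1}(a) gives
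an extra factor $A^{-1/2}$. In all cases,
\[
|\cR_\tau(t)f(\tau)|_\infty\le CA^{1-\nu}|S_A(t-\tau)|\,|f(\tau)|_\infty .
\]
For fixed $t$, the contributing times $\tau$ lie in an interval of length
$C/\alpha(t)$, and $A(\tau)$ is comparable to $\alpha(t)$ for each of them. Put
$N_f=\operatorname{ess\,sup}_te^{\alpha(t)}|f(t)|_\infty$. From \eqref{volt} and
\eqref{wS} we obtain
\[
N_f\le Cm^\nu e^m+Cm^{-\eta\nu}N_f .
\]
For large $m$, it follows that $|f(t)|_\infty\le e^{2m-\alpha(t)}$.

\step{3}{Conclusion.}
By \eqref{cost2}, $\|\bu\|\le e^{3m}$. For large $m$ we have $\mathcal Y_0(T)=0$.
Also, $\mathcal Y_\tau(T)\neq0$ only if $\alpha(\tau)=(1+o(1))\alpha(T)$. Since
$m=o(\alpha(T))$, the estimate \eqref{cost2} gives
\[
\|y_p(\cdot,T)\|_{L^2}+|z_p(T)|\le e^{-\eta\alpha(T)/2}\qquad\text{for all }p\in\cP.
\]
For small $\varepsilon$, choose
$m=\big(\frac2\eta\log\frac1\varepsilon\big)^{e^{-\Lambda T}}$. Then
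$\mathcal C_\cP(\varepsilon)\le e^{3m}$, so the upper limit in \eqref{law} is at
most $e^{-\Lambda T}$. We conclude by letting $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

The function $\Omega$ is nondecreasing. By \eqref{Mk} and the inequality
$x^k/k!\le e^x$,
\begin{equation}\label{Om}
\log\lambda-C\le\Omega(\lambda)\le4\lambda^{1/4}+C .
\end{equation}

\begin{proof}[Proof of part (i)]
Take $E=E_c$ or $E=E_b$, according to the choice of $\cP$.

\step{1}{Bounded strategies.}
Let $q$ be a bounded triple of potentials, $t_0\in[0,T)$ and $\varepsilon_0>0$.
Let $\Gamma$ be the set of smooth functions $\gamma$ that vanish on $[0,t_0]$ and
satisfy $\|\gamma^{(k)}\|_\infty\le\varepsilon_0M_k$ for all $k$. We claim the
following.

\emph{If a strategy on $q+\Gamma$ satisfies $\|\bu\|<\infty$ and $z_q(t_0)\ne0$,
then $z_{q+\gamma}(T)\ne0$ for some $\gamma\in\Gamma$.}

Let $\lambda_1$ be large, depending on all these data, and define
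\[
\lambda_{j+1}=\lambda_j+32\ell^{-2}\,\Omega(\lambda_j^3).
\]
By \eqref{Om}, $\lambda_j+1\le\lambda_{j+1}\le2\lambda_j$. Since \eqref{crit}
fails,
\[
\sum_j\frac1{\lambda_j}
=\frac{\ell^2}{32}\sum_j\frac{\lambda_{j+1}-\lambda_j}{\lambda_j\Omega(\lambda_j^3)}
\ge\frac{\ell^2}{32}\int_{\lambda_1}^\infty
\frac{\mathrm d\lambda}{\lambda\Omega(\lambda^3)}=\infty .
\]
Let $I_1,I_2,\dots$ be adjacent intervals of lengths $1/\lambda_j$, starting at
$t_0$. There is $J\ge1$ with $T\in I_{J+1}$. For $j\le J$, put
$\gamma_j=e^{-\Omega(\lambda_j^3)}\chi_{I_j}$.

We have $(k!)^2\le CM_k^{1/2}$ and $\lambda_j^{3k}\le e^{\Omega(\lambda_j^3)}M_k$.
Therefore, for all $k$,
\[
|\gamma_j^{(k)}|\le Ce^{-\Omega(\lambda_j^3)}\big(\lambda_j^{3k}M_k\big)^{1/2}
\le Ce^{-\Omega(\lambda_j^3)/2}M_k\le\varepsilon_0M_k .
\]
The supports are disjoint, so every sum of distinct $\gamma_j$ belongs to
$\Gamma$. We form the differences $\zeta_j$ with base point $q$, and set
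\[
\rho_j=\tfrac12|z_q(t_0)|\,e^{-\ell^2(\lambda_{j+1}-\lambda_1)/16},
\qquad\text{so that }\rho_j=e^{-2\Omega(\lambda_j^3)}\rho_{j-1}.
\]

We show by induction that $|\zeta_j|\ge\rho_j$ on $I_{j+1}\cap[0,T]$. For $j=0$
this holds by continuity, when $\lambda_1$ is large. Let $j\ge1$,
$t\in I_{j+1}\cap[0,T]$ and $\tau\in\operatorname{supp}\gamma_j$. Then
$1/(2\lambda_j)\le t-\tau\le t-t_j\le2/\lambda_j$. The relation \eqref{dr} and
Lemmas \ref{L1}(b) and \ref{L2}(a) give
\[
|\zeta_j(t)|\ge C^{-1}\lambda_j^{-3/2}e^{-\Omega(\lambda_j^3)}\rho_{j-1}
-C\|\bu\|e^{-\ell^2\lambda_j/8}.
\]
By \eqref{Om}, the first term is at least $2\rho_j$. The second term is at most
$\rho_j$ for large $\lambda_1$, because
$\rho_j\ge\frac12|z_q(t_0)|e^{\ell^2\lambda_1/16}e^{-\ell^2\lambda_j/8}$. This
completes the induction. In particular $\zeta_J(T)\ne0$, which proves the claim.

\step{2}{Arbitrary strategies.}
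Suppose that a strategy on $\cP$ gives $z_p(T)=0$ for all $p\in\cP$. Starting
from $q_0=(a,b,c)$ and $\tau_0=0$, we construct $q_i\in\cP$ and increasing times
$\tau_i<T$ with $Y_{q_i}(\tau_i)\ne0$.

Given $q_i$ and $\tau_i$, Lemma \ref{L2}(b) provides $t_0\in(\tau_i,T)$ with
$z_{q_i}(t_0)\ne0$. Take $\Gamma$ as in Step 1, with $\varepsilon_0=2^{-i-1}$.
These numbers add up to $1$, so $q_i+\Gamma\subset\cP$. On $q_i+\Gamma$, define
$\tilde\bu[p]$ by switching $\bu[p]$ off at the first time $t$ at which
$\int_{t_0}^t|\bu[p]|^2=1$, if there is one. This is a strategy. It satisfies
$\|\tilde\bu\|<\infty$, since all the controls coincide before $t_0$.

By Step 1, there is $q_{i+1}\in q_i+\Gamma$ for which $\tilde\bu$ gives
$z(T)\ne0$. Thus $\tilde\bu[q_{i+1}]\neq\bu[q_{i+1}]$, and the control was
switched off at some time $\tau_{i+1}<T$. Moreover,
$Y_{q_{i+1}}(\tau_{i+1})\ne0$, since otherwise the switched-off solution would
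remain zero. By construction,
\[
\int_{\tau_i}^{\tau_{i+1}}|\bu[q_{i+1}]|^2\dd t\ge1 .
\]

The sequence $(q_i)$ converges to some $q_\infty\in\cP$, which agrees with $q_i$
before time $\tau_i$ for every $i$. Since $\bu$ is nonanticipative, we get
$\int_0^T|\bu[q_\infty]|^2=\infty$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of part (ii)]
Fix $\eta=\frac18$.

\step{1}{One stage.}
For large $\lambda$, choose $A$ such that $K\delta_A=1/\lambda$. Choose $k$ such
that $M_k\lambda^{-k}=e^{-\Omega(\lambda)}$. Then $M_k\le M_0\lambda^k$, so
$k\le C\lambda^{1/4}$ by \eqref{Mk}.

At a time $\tau\le T-1/\lambda$, let $P$ be the Taylor polynomial of degree $k-1$
of $B(\tau+\cdot)$. Since $\inf_kM_k>0$, we have
\[
|B(\tau+t)-P(t)|_\infty+t^{k+1}\le Ce^{-\Omega(\lambda)}
\qquad(0\le t\le1/\lambda).
\]
In particular, $|P|_\infty\le C$ on this interval. Markov's inequality for
polynomials then gives $\sum_j\|P_j\|\le C(2k^2\lambda)^k$. Hence the factor
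in front of $e^{(1+2\eta)A}$ in \eqref{cost} is at most
$\exp(C\lambda^{1/2}\log\lambda)$.

On $(\tau,\tau+1/\lambda)$, we apply the control of Corollary \ref{Cor} with
$X=Y(\tau)$. The true state differs from the translate of $Y^\sharp$ only by the
response to the defect. By \eqref{energy}, \eqref{cost} and \eqref{defect}, there
is a constant $L$ such that, for large $\lambda$,
\[
\|Y(\tau+1/\lambda)\|\le e^{-\Omega(\lambda)/2}\|Y(\tau)\|,\qquad
\|u\|_{L^2(\tau,\tau+1/\lambda)}\le e^{L\lambda}\|Y(\tau)\| .
\]

\step{2}{Iteration.}
Let $\lambda_0$ be large and $\tau_0=0$. Define
\[
\lambda_{j+1}=\lambda_j+\frac{\Omega(\lambda_j)}{4L},\qquad
\tau_{j+1}=\tau_j+\frac1{\lambda_j}.
\]
By \eqref{Om}, $\lambda_j+1\le\lambda_{j+1}\le2\lambda_j$. So \eqref{crit} gives,
for large $\lambda_0$,
\[
\tau_\infty:=\sum_j\frac1{\lambda_j}
\le8L\int_{\lambda_0}^\infty\frac{\mathrm d\lambda}{\lambda\,\Omega(\lambda/2)}<T .
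\]
We apply Step 1 on each $(\tau_j,\tau_{j+1})$, and set $u=0$ after $\tau_\infty$.
The control on $(\tau_j,\tau_{j+1})$ depends only on $Y(\tau_j)$ and on the
derivatives of $B$ at $\tau_j$. It therefore defines a strategy. By induction,
\[
\|Y(\tau_j)\|\le e^{-2L(\lambda_j-\lambda_0)}\|Y_0\|,\qquad
\|u\|_{L^2(\tau_j,\tau_{j+1})}\le e^{2L\lambda_0-L\lambda_j}\|Y_0\| .
\]
Thus $\|\bu\|\le C\|Y_0\|$. By continuity $Y(\tau_\infty)=0$, and so $Y(T)=0$.
\end{proof}

\section{Conclusion and future works}\label{sec4}

The null controllability theorem of \cite{BEM} needs advance knowledge of the
coupling potentials. For $a=0$ and sequences satisfying \eqref{Mk}, regularity
in time replaces this knowledge exactly when \eqref{crit} holds. With finitely
many derivatives, approximate null control remains possible, at the cost
\eqref{law}. The following questions are not settled here.
\begin{itemize}
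\item Theorem \ref{T1}(i) allows any known bounded $a$, but Theorems
\ref{T1}(ii) and \ref{T2} use the transfer function of the case $a=0$. We do not
know whether the constant $\pi$ persists for a known potential $a(x,t)$ that is
merely bounded.
\item The lower bound in Theorem \ref{T2} uses $z_0\ne0$. We expect it to hold
for every $Y_0\ne0$. It would also be interesting to find the next term in
\eqref{law} and its dependence on $R$.
\item One may replace $c(t)z\dd t$ by a multiplicative It\^o noise. The heuristic
of the introduction then suggests \eqref{law} with $\nu=\frac12$.
\end{itemize}

\appendix

\section{Proof of Lemmas \ref{L1}, \ref{L2} and \ref{L3}}\label{appA}

\begin{proof}[Proof of Lemma \ref{L1}]
The function $g_{E_c}(t)=\kappa\langle e^{t\cA}E_c,E_c\rangle$ is continuous and
nonincreasing, with $g_{E_c}(0)=1$. Since $(1,1)$ is stationary,
$g_{E_b}=1-g_{E_c}$. Solving the resolvent equation gives
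\[
\hat g_{E_c}(s)=\frac1{s+\kappa\sqrt s\tanh(\ell\sqrt s)},
\qquad\text{so that}\quad s\,\hat g_{E_b}(s)\sim\kappa s^{-1/2}
\quad\text{as }s\to+\infty .
\]
As $g_{E_b}$ is nondecreasing, Karamata's Tauberian theorem
\cite[Section XIII.5]{Feller} yields $g_{E_b}(t)\sim2\kappa\sqrt{t/\pi}$ as
$t\to0$. Together with \eqref{pert}, these facts prove (b).

The map $(y,z)\mapsto(|y|,|z|)$ preserves $\cH^1$ and the form. By the
Beurling--Deny criterion \cite[Section 1.3]{Davies}, $e^{t\cA}$ preserves
positivity. Hence $|g_{(f,0)}|\le\|f\|_\infty\,g_{E_b}$, which proves (a).

For (c), the transformed equation and the two conditions at $x=0$ give
\[
\hat y(x,s)=\big(\cosh(x\sqrt s)+\kappa^{-1}\sqrt s\sinh(x\sqrt s)\big)\hat z(s).
\]
The condition at $x=\ell$ becomes $\hat u=D\hat z$, with
\[
D(s)=s\cosh(\ell\sqrt s)\Big(\frac1\kappa+\frac{\tanh(\ell\sqrt s)}{\sqrt s}\Big),
\qquad
\frac{\tanh(\ell\sqrt s)}{\sqrt s}
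=\sum_{j\ge0}\frac{2/\ell}{s+(j+\frac12)^2\pi^2/\ell^2}.
\]
For $\re s\ge1$, the last function is bounded and has positive real part. Also,
$|\cosh(\ell\sqrt s)|$ is comparable to $|e^{\ell\sqrt s}|$ there. This proves
(c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
(a) We use the exponential weight method of Davies \cite{Davies}. For $k>0$, put
$v=e^{-kx}y$ and $\mathcal E=\|v\|_{L^2}^2+\kappa^{-1}z^2$. Multiplication of the
first component by $e^{-2kx}$ is symmetric on $\cH$ and preserves $\cH^1$. So we
may test \eqref{weak} with $(e^{-2kx}y,z)$. Since
$y_x(e^{-2kx}y)_x=v_x^2-k^2v^2$, we get
\[
\tfrac12\mathcal E'+\|v_x\|_{L^2}^2
\le(k^2+C)\mathcal E+\tfrac12e^{-2k\ell}u^2+\tfrac12v(\ell)^2 .
\]
The last term is at most $\|v_x\|_{L^2}^2+C\mathcal E$. Gronwall's lemma gives
$\mathcal E(t)\le Ce^{2k^2(t-t_0)-2k\ell}\|u\|_{L^2(t_0,t)}^2$. We choose
$k=\ell/(2(t-t_0))$.

(b) Here $y(0,t)=0$. By \eqref{weak}, the extension of $y$ by zero to $x<0$ is a
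weak solution of $y_t-y_{xx}+ay=0$ in $(-\ell,\ell)\times(t_0,t_1)$. It is
locally in $L^2_tH^2_x$ by interior regularity. For bounded $a$, such a solution
that vanishes on $(-\ell,0)\times(t_0,t_1)$ vanishes on the whole rectangle
\cite{SS}. Hence $Y=0$, and then \eqref{weak} gives $u=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
We apply \eqref{duh} with $t_0=t^*-A^{-2}$, on the interval
$I=[t^*-A^{-3},t^*+A^{-3}]$. The integral term is $O(A^{-2})$. Let $h$ be the sum
of the other two terms.

By \eqref{gX}, $|g_X^{(k)}(t)|\le Ck!\,t^{-k}\|X\|$. By Lemma \ref{L1}(c) and
inversion on $\re s=1$, every control $v\in L^2$ satisfies, on $[0,T+1]$,
\[
|(\cZ v)^{(k)}|\le C\|v\|_{L^2}\int_{\mathbb R}(1+|\xi|)^ke^{-\omega(\xi)}\dd\xi
\le C^{k+1}(k!)^2\|v\|_{L^2}.
\]
Take $k=\lceil A\rceil$. With \eqref{energy}, we obtain
$|h^{(k)}|\le Ce^Ak!\,(CA^2)^k$ on $I$.

Let $q$ be the Taylor polynomial of $h$ of degree $k-1$ at $t^*$. On $I$ we have
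$|h-q|\le Ce^A(C/A)^k$. Thus $|z-q|\le CA^{-2}$ and $|q|\le3$ on $I$. Markov's
inequality gives $|q'|\le3k^2A^3$ on $I$. Therefore $|z(t)-z(t^*)|\le C/A$ for
$|t-t^*|\le A^{-6}$.
\end{proof}

\section{Proof of the difference relation \eqref{dr}}\label{appB}

Let $\sigma\subset\{1,\dots,j-1\}$ and put
$\Delta_\sigma=Y_{p_\sigma}-Y_{p_{\sigma\cup\{j\}}}$. The two potentials agree
before time $t_j$, hence so do the two controls. It follows that
$\Delta_\sigma(t_j)=0$.

After time $t_j$, the two potentials equal $p$ and $p+\gamma_j$, whatever
$\sigma$ is. Subtracting the equations, we see that $\Delta_\sigma$ solves
\eqref{weak} with potentials $p+\gamma_j$, source $\gamma_jz_{p_\sigma}E$ and
control $\bu[p_\sigma]-\bu[p_{\sigma\cup\{j\}}]$.

Now consider $\Delta=2^{-j}\sum_\sigma(-1)^{|\sigma|}\Delta_\sigma$. It satisfies
$\Pi\Delta=\zeta_j$ and $\Delta(t_j)=0$. It solves the same system with source
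$\frac12\gamma_j\zeta_{j-1}E$. Its control is a signed average of $2^j$ values of
$\bu$, and so has norm at most $\|\bu\|$. Separating the responses to the source
and to the control gives \eqref{dr}.

\begin{thebibliography}{99}

\bibitem{Krstic} M. Krstic, \emph{Delay Compensation for Nonlinear, Adaptive, and
PDE Systems}, Birkh\"auser, 2009.

\bibitem{BEM} I. Boutaayamou, F. Et-tahri, L. Maniar, Null controllability of an
ODE-heat system with coupled boundary and internal terms, arXiv:2407.19515.

\bibitem{EK} R. J. Elliott, N. J. Kalton, The existence of value in differential
games, \emph{Mem. Amer. Math. Soc.} 126 (1972).

\bibitem{FR} H. O. Fattorini, D. L. Russell, Exact controllability theorems for
linear parabolic equations in one space dimension, \emph{Arch. Ration. Mech.
Anal.} 43 (1971), 272--292.

\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la
chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

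\bibitem{FI} A. V. Fursikov, O. Yu. Imanuvilov, \emph{Controllability of
Evolution Equations}, Seoul National University, 1996.

\bibitem{MMS} L. Maniar, M. Meyries, R. Schnaubelt, Null controllability for
parabolic equations with dynamic boundary conditions, \emph{Evol. Equ. Control
Theory} 6 (2017), 381--407.

\bibitem{ZZX} C. Zeng, Z. Zhou, C. Xie, Null controllability of an ODE-heat
system coupled at boundary and internal term, \emph{Appl. Math. Comput.} 475
(2024), 128724.

\bibitem{CN} J.-M. Coron, H.-M. Nguyen, Null controllability and finite time
stabilization for the heat equations with variable coefficients in space in one
dimension via backstepping approach, \emph{Arch. Ration. Mech. Anal.} 225 (2017),
993--1023.

\bibitem{Xiang} S. Xiang, Quantitative rapid and finite time stabilization of the
heat equation, arXiv:2010.04696.

\bibitem{KK} I. Karafyllis, M. Krstic, Small-gain-based boundary feedback design
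for global exponential stabilization of 1-D semilinear parabolic PDEs,
arXiv:1809.04039.

\bibitem{HL} F. Huang, Z. Liu, A counterexample to single-control null
controllability of stochastic heat equations, arXiv:2611.34337.

\bibitem{FL} J. S. Freudenberg, D. P. Looze, Right half plane poles and zeros and
design tradeoffs in feedback systems, \emph{IEEE Trans. Automat. Control} 30
(1985), 555--565.

\bibitem{BZ} J. A. B\'arcena-Petisco, E. Zuazua, Tracking controllability for the
heat equation, arXiv:2310.00314.

\bibitem{DL} L. Davron, P. Lissy, Exact output tracking for the one-dimensional
heat equation and applications to the interpolation problem in Gevrey classes of
order 2, arXiv:2511.07326.

\bibitem{MRR} P. Martin, L. Rosier, P. Rouchon, Null controllability of the heat
equation using flatness, \emph{Automatica} 50 (2014), 3067--3076.

\bibitem{YJB} D. C. Youla, H. A. Jabr, J. J. Bongiorno, Modern Wiener--Hopf
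design of optimal controllers, Part II, \emph{IEEE Trans. Automat. Control} 21
(1976), 319--338.

\bibitem{LM} J.-L. Lions, E. Magenes, \emph{Non-Homogeneous Boundary Value
Problems and Applications, Vol. I}, Springer, 1972.

\bibitem{Garnett} J. B. Garnett, \emph{Bounded Analytic Functions}, Academic
Press, 1981.

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential
Operators I}, Springer, 1983.

\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its
Applications, Vol. II}, 2nd ed., Wiley, 1971.

\bibitem{Davies} E. B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge
University Press, 1989.

\bibitem{SS} J.-C. Saut, B. Scheurer, Unique continuation for some evolution
equations, \emph{J. Differential Equations} 66 (1987), 118--139.

\end{thebibliography}

\end{document}
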